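\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\SID}{\mathrm{SID}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Selective Information Disclosure in Congestion Games: Counterexamples to the Factor-2 Bound and a Short Proof of a Restricted Version}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a congestion game with human-in-the-loop learning, each user delays later users on his path and also reports its condition. For such games, Li and Duan proposed a selective information disclosure (SID) mechanism. Their main theorem bounds its price of anarchy (PoA) by $1/(1-\rho^{1/\lambda}/2)\le 2$, where $\rho$ is the discount factor and $\lambda$ is the arrival probability. We show that this theorem is false as stated. By an argument about the first three users, the PoA is infinite for every $\rho\in(0,1)$, every $\lambda\in(0,1]$ and every number of risky paths. The factor $2$ fails even in deterministic networks with stationary beliefs. We then give a short proof of a restricted version, with the same mechanism and the same assumed user responses. Suppose that path conditions are independent and identically distributed over time, and that every trip has a fixed cost of at least twice the latency one user adds. Then the PoA is at most $1/(1-\delta/2)<2$, where $\delta=\lambda\rho/(1-\rho+\lambda\rho)$. At $\lambda=1$ this is the original formula. Neither hypothesis can simply be dropped, and $\delta$ cannot be replaced by $\rho^{1/\lambda}$.
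\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{avigation} platforms learn about roads from the drivers who use them. A routing decision therefore affects later drivers in two ways: it adds congestion, and it produces information. Selfish drivers ignore both effects. The resulting loss is measured by the price of anarchy (PoA), the worst ratio of the selfish social cost to the optimal one. For static non-atomic routing with affine latencies the PoA is $4/3$ \cite{RT}, and this bound has a very short proof \cite{CSS}.

Li and Duan \cite{LD25} study a dynamic game with one safe path and several risky paths. Their selective information disclosure (SID) mechanism reveals the current latencies only to a user who would otherwise take a risky path against the planner's advice. Their main result \cite[Theorem~1]{LD25} asserts that
\begin{equation}\label{eq:claim}
\mathrm{PoA}^{\SID}\le\frac{1}{1-\rho^{1/\lambda}/2}\le 2,
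\end{equation}
where $\rho$ is the discount factor and $\lambda$ is the arrival probability. The case $\lambda=1$ appeared in \cite{LD23}. The argument in \cite[Appendix~G]{LD25} estimates the cost ratio on one family of two-path networks, but it does not show that this family is the worst. We know of no other proof of \eqref{eq:claim} and of no earlier counterexample.

Related mechanisms have been proposed for simultaneous arrivals \cite{LD24} and for queues \cite{LDS26}. Those models are different, and we make no claim about them. Geometrically decaying loads also occur in the rebounding bandits of Leqi \emph{et al.} \cite{LKLM}. There the greedy policy is optimal for identical deterministic arms that start empty, while in general it can pay to let the best arm recover for longer. Our deterministic counterexample exploits the same effect.

Our aim was a simpler proof of \eqref{eq:claim} at full strength. No such proof exists, because \eqref{eq:claim} is false. The upper bound that we prove instead is narrower than the original claim. After fixing the model in Sections~\ref{sec:model} and~\ref{sec:policies}, we establish the following.
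\begin{itemize}
\item \emph{Infinite PoA in the original model:} Section~\ref{sec:false} shows that $\mathrm{PoA}^{\SID}=\infty$ for all $\rho\in(0,1)$ and $\lambda\in(0,1]$, already with two paths. It also gives deterministic networks with stationary beliefs whose cost ratio exceeds $2$. Neither proof computes an optimal policy.
\item \emph{A short proof for memoryless paths with a trip cost:} Section~\ref{sec:true} proves the bound $1/(1-\delta/2)$, with $\delta=\lambda\rho/(1-\rho+\lambda\rho)$, under two hypotheses. Path conditions are i.i.d.\ over time, and each trip has a fixed cost of at least twice the latency one user adds. Half that trip cost suffices if the safe path retains at least half of its latency in each slot. The proof consists of one exchange of two users and a telescoping sum.
\item \emph{Need for each change:} Section~\ref{sec:sharp} shows that this bound fails if either hypothesis is removed, or if $\delta$ is replaced by $\rho^{1/\lambda}$.
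\end{itemize}

The tools behind the upper bound are familiar. Exchange arguments are standard for bandit problems \cite{GGW}. Our concavity argument is the one used for partially observable decision processes \cite{SS}, and the telescoping sum is the performance difference argument of \cite{KL}. Charging the loss to a fraction of the selfish cost, with the help of $z(1-z)\le1/4$, follows \cite{CSS}. The step specific to this paper is to randomize the exchange so that neither path ends up with a larger expected latency.

\section{System Model}\label{sec:model}
We recall the model of \cite{LD25}. As in Section~V of that paper, all risky paths have the same parameters.

\subsection{Congestion Dynamics}
There are a safe path $0$ and risky paths $1,\dots,N$, where $N\ge1$. In each slot $t=0,1,\dots$ a user arrives independently with probability $\lambda\in(0,1]$. Let $s(t)\in\{0,1\}$ indicate this arrival. We call him user $t$ and denote his path by $\pi(t)$, with $\pi(t)=\emptyset$ if $s(t)=0$.

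In each slot, the latency of a path is multiplied by a coefficient and is then increased by $\Delta>0$ if the path was used. The safe path has coefficient $\alpha$. The coefficient of a risky path is a hidden Markov chain on $\{\alpha_L,\alpha_H\}$, where
\[
0\le\alpha_L<\alpha<1\le\alpha_H .
\]
The next state is high with probability $q_{HH}$ from the high state and $q_{LH}$ from the low state. Write
\[
a(x)=(1-x)\alpha_L+x\alpha_H,\qquad
\bar x=\frac{q_{LH}}{q_{LH}+1-q_{HH}},
\]
so that $\beta=a(\bar x)$ is the stationary mean coefficient.

\subsection{Learning from Users' Reports}
The platform holds a belief $x_i(t)$ that risky path $i$ is in the high state. A user of that path reports a hazard with probability $p_H$ in the high state and $p_L<p_H$ in the low state. Bayes' rule turns his report into a posterior $x_i'(t)$. On an unused path, $x_i'(t)=x_i(t)$.

The beliefs and the latency estimates $\bL(t)=(L_0(t),\dots,L_N(t))\ge0$ follow \cite[(1), (9), (10)]{LD25}:
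\begin{align}
x_i(t+1)&=x_i'(t)q_{HH}+(1-x_i'(t))q_{LH},\label{eq:x}\\
L_0(t+1)&=\alpha L_0(t)+\Delta\mathbf 1\{\pi(t)=0\},\label{eq:L0}\\
L_i(t+1)&=a(x_i'(t))L_i(t)+\Delta\mathbf 1\{\pi(t)=i\}.\label{eq:Li}
\end{align}
All our examples use $p_H=2/3$ and $p_L=1/3$. A report then changes a belief $x$ to $2x/(1+x)$ or to $x/(2-x)$. In particular it leaves the beliefs $0$ and $1$ unchanged, and
\begin{equation}\label{eq:post}
x_i(t)/2\le x_i'(t)\le 2x_i(t).
\end{equation}

\section{Problem Formulations for the Social Optimum and SID}\label{sec:policies}
\subsection{Socially Optimal Policy}
For a discount factor $\rho\in(0,1)$ and a fixed trip cost $c\ge0$, the social cost of a policy is
\begin{equation}\label{eq:cost}
C_c=\E\sum_{t:\,s(t)=1}\rho^t\big(L_{\pi(t)}(t)+c\big).
\end{equation}
Let $C_c^*$ be its minimum, and let $\pi^*(t)$ be an optimal choice in the current state. The cost studied in \cite{LD25} is $C_0$.\footnote{The costs in \cite{LD25} are conditioned on $s(0)$, while we average over $s(0)$. A ratio bound for each value of $s(0)$ implies the same bound for the averages, so our counterexamples apply under both conventions.} We have
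\begin{equation}\label{eq:shift}
C_c=C_0+cU,\qquad U=\frac{\lambda}{1-\rho},
\end{equation}
so $c$ changes no routing decision. One may view $c$ as a common free-flow time. The value $c=\Delta$ charges each user for his own load, as is usual in atomic congestion games \cite{Ros}.

\subsection{Routing under SID}
In \cite[Proposition~4]{LD25}, a user with no information takes a risky path exactly when $\beta<\alpha$. The mechanism of \cite[Definition~1]{LD25} and the user responses in its analysis therefore read as follows.

\begin{definition}[SID routing]\label{def:sid}
The platform recommends $\pi^*(t)$. If $\beta<\alpha$ and $\pi^*(t)=0$, it also discloses $\bL(t)$, and the user takes a path of least latency. Otherwise the user follows the recommendation.
\end{definition}

We take these responses as part of the model and do not derive them from an equilibrium. Denote the resulting cost by $C_c^{\SID}$. For given $\rho$, $\lambda$ and $N$, define
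\begin{equation}\label{eq:poa}
\mathrm{PoA}^{\SID}=\sup\, C_0^{\SID}/C_0^* .
\end{equation}
As in \cite[(27)]{LD25}, the supremum ranges over the remaining parameters, including the initial latencies and beliefs.

\section{Comparing SID to the Social Optimum}\label{sec:false}
Our lower bounds use only the following property of SID.
\begin{itemize}
\item[(P)] If $\beta<\alpha$ and $L_i(t)<L_0(t)$ for some $i\ge1$, then user $t$ takes a risky path.
\end{itemize}
Indeed, either he is recommended a risky path, or he is shown that the safe path is not the shortest. Property (P) does not depend on how ties are broken.

\begin{theorem}\label{thm:false}
Let $\rho\in(0,1)$, $\lambda\in(0,1]$ and $N\ge1$. For every $\eps\in(0,1/8]$ there is an instance with
\[
\frac{C_0^{\SID}}{C_0^*}\ge\frac{\lambda^2\rho^2(1-\rho)}{4\eps}.
\]
Hence $\mathrm{PoA}^{\SID}=\infty$, and \eqref{eq:claim} is false.
\end{theorem}

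Appendix~\ref{app:false} contains the proof. In the instance, alternating between two paths is almost free if one starts with the safe path. The first selfish user starts with the risky path, which has not yet begun to drain, and one of the next two users pays for it. For example, $\lambda=1$, $\rho=1/2$ and $\eps=1/100$ give a ratio above $3$, whereas \eqref{eq:claim} allows $4/3$.

Property (P) still holds if some users see $\bL(t)$ through other sources, so the finite bound in \cite[Corollary~1]{LD25} fails too. So does \cite[Proposition~6]{LD25}, which reduces to \eqref{eq:claim} for one segment with a static chain. Property (P) also holds under \emph{every} rule for hiding or disclosing $\bL(t)$, if uninformed users behave as in \cite[Proposition~4]{LD25} and informed users are myopic.

The instance in Theorem~\ref{thm:false} has a large $\alpha_H$ and initial beliefs far from $\bar x$. Neither feature is needed to exceed $2$.

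\begin{proposition}\label{prop:det}
Let $\lambda=1$, $\rho\in(0,1)$ and $N\ge2$. There are instances with deterministic latency dynamics, $\alpha_H=1$ and $x_i(t)=\bar x=0$ for all $i,t$, along which
\[
\liminf\, C_0^{\SID}/C_0^*\ge1+\rho+\dots+\rho^{N-1}.
\]
\end{proposition}

Appendix~\ref{app:det} contains the proof. Each of the first $N$ selfish users enters a risky path one slot before it clears. A single trip on the safe path would postpone all these entries by one slot. With $N=3$ and $\rho=2/3$ the lower bound is $19/9$. As $N$ grows it tends to $1/(1-\rho)$, which is the lower bound stated in \cite[Proposition~3]{LD25} for unregulated routing.

\section{A PoA Bound for Memoryless Paths with a Trip Cost}\label{sec:true}
The calculation in \cite[Appendix~G]{LD25} uses the mean coefficient $\beta$ in every slot. This suggests the following class.

\begin{definition}[Memoryless instance]\label{def:mem}
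An instance is memoryless if $q_{HH}=q_{LH}=x_i(0)$ for all $i\ge1$.
\end{definition}

The coefficients of each risky path are then i.i.d.\ over time, and $x_i(t)=\bar x$ by \eqref{eq:x}. Reports still matter, since they change the latency estimates. By \eqref{eq:Li}, a risky path evolves as
\begin{equation}\label{eq:iid}
L_i\mapsto\beta L_i\ \text{ if unused},\qquad
L_i\mapsto\xi L_i+\Delta\ \text{ if used}.
\end{equation}
Here $\xi=a(x_i')\ge0$ is determined by the report. These factors are i.i.d., and $\E\xi=\beta$ because the mean of a posterior is the prior.

If $G\ge1$ is the time from one arrival to the next, then
\begin{equation}\label{eq:delta}
\delta:=\E\rho^G=\frac{\lambda\rho}{1-\rho+\lambda\rho}.
\end{equation}
The quantity in \eqref{eq:claim} is instead $\rho^{\E G}=\rho^{1/\lambda}\le\delta$. The two agree at $\lambda=1$. Our condition on the trip cost is
\begin{equation}\label{eq:c}
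c\ge2\Delta,\qquad\text{or}\qquad c\ge\Delta\ \text{ and }\ \alpha\ge1/2.
\end{equation}

Let $Q_j(\bL)$ be the cost of sending the present user to path $j$ at latencies $\bL$ and routing optimally afterwards. SID departs from an optimal choice only by replacing the safe path with a risky path that is no longer. We first bound the harm done by one such replacement.

\begin{lemma}\label{lem:swap}
In a memoryless instance with $\beta<\alpha$, let $i\ge1$ and $L_i\le L_0$. Then
\begin{align}
Q_i(\bL)-Q_0(\bL)&\le\tfrac{\delta}{4}(L_i+4\Delta),\label{eq:quarter}\\
Q_i(\bL)-Q_0(\bL)&\le\tfrac{\delta}{2}(L_i+c)\quad\text{if \eqref{eq:c} holds}.\label{eq:half}
\end{align}
\end{lemma}

Appendix~\ref{app:swap} contains the proof. Suppose that the plan starting on path $0$ first uses path $i$ after $\tau$ slots. Moving the present user to path $i$ leaves an expected surplus $\beta^\tau\Delta$ there and a deficit $\alpha^\tau\Delta$ on path $0$. We therefore move user $\tau$ to path $0$ with a probability between $\beta^\tau$ and $\alpha^\tau$. This removes the surplus without overfilling path $0$, so only the costs of the two moved users have to be compared. Summing over all users gives the bound.

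\begin{theorem}\label{thm:true}
In every memoryless instance satisfying \eqref{eq:c}, for any $N$ and any initial latencies,
\[
\frac{C_c^{\SID}}{C_c^*}\le\frac{1}{1-\delta/2}<2 .
\]
\end{theorem}

The same summation gives a guarantee for the original cost $C_0$, with an additive term that does not depend on $N$ or on the initial latencies.

\begin{corollary}\label{cor:add}
In every memoryless instance,
\[
C_0^{\SID}\le\frac{C_0^*+\delta\Delta U}{1-\delta/4}
\le\frac43\big(C_0^*+\Delta U\big).
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:true}.

\section{Limits to Extending the Bound}\label{sec:sharp}
Theorem~\ref{thm:true} differs from \eqref{eq:claim} in three ways: it has a trip cost, it uses $\delta$, and it assumes memoryless paths. The instances of Proposition~\ref{prop:det} are memoryless, so the trip cost cannot be removed. The next result shows how large it must be and treats the other two differences.

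\begin{proposition}\label{prop:sharp}
Let $N=1$, $\Delta=1$ and $c\ge0$.
\begin{itemize}
\item[(a)] For all $\rho$ and $\lambda$, over memoryless instances with $\alpha\ge1/2$,
\[
\sup\frac{C_c^{\SID}}{C_c^*}\ge\frac1{1-\eta},\qquad
\eta=\frac{\lambda\rho(1-\rho)}{1-\rho+\lambda\rho+c}.
\]
\item[(b)] For $\lambda=1$ and $\alpha=\rho\in(1/2,1)$, over instances with arbitrary chains and initial beliefs,
\[
\sup\frac{C_c^{\SID}}{C_c^*}\ge\frac{\rho^3}{(1-\rho^2)(3+c)} .
\]
\end{itemize}
\end{proposition}

Appendix~\ref{app:sharp} contains the proof. At $\lambda=1$, part (a) gives $\eta>\rho/2$ whenever $c<1-2\rho$. Thus for $\alpha\ge1/2$ the threshold $\Delta$ in \eqref{eq:c} cannot be replaced by a smaller constant multiple of $\Delta$. For fixed $c$ and $\rho$, $\eta$ has order $\lambda$ as $\lambda\to0$, while $\rho^{1/\lambda}$ is exponentially small in $1/\lambda$. Thus $\delta$ cannot be replaced by $\rho^{1/\lambda}$. Finally, the bound in (b) diverges as $\rho\to1$, so a trip cost proportional to $\Delta$ does not by itself give a constant ratio.

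\section{Conclusion}
Under the definitions of \cite{LD25}, SID has infinite PoA for every discount factor and arrival probability. A bound of the claimed form, with $\delta$ in place of $\rho^{1/\lambda}$, holds for memoryless paths with the trip cost \eqref{eq:c}, and it follows from one randomized exchange.

We have not settled whether $c\ge\Delta$ suffices in Theorem~\ref{thm:true} when $\alpha<1/2$. It also remains to determine which chains with memory admit a constant bound.

\appendices

\section{Proof of Theorem~\ref{thm:false}}\label{app:false}
Take $\Delta=1$ and
\begin{gather*}
\alpha=\eps,\quad\alpha_L=0,\quad\alpha_H=1/\eps,\quad q_{LH}=0,\quad q_{HH}=\eps,\\
x_i(0)=1,\qquad \bL(0)=(\eps,0,1,\dots,1).
\end{gather*}
Then $a(x)=x/\eps$ and $\beta=0<\alpha$. Also $x_i(t+1)=\eps x_i'(t)$, so $x_i(1)=\eps$ and $x_i(t)\le\eps$ for all $t\ge1$.

\subsection{Cost under SID}
With probability $\lambda^3$, users $0$, $1$ and $2$ all arrive. We show that one of them then pays at least $1$.

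By (P), user $0$ takes a risky path. He pays $1$ unless it is path $1$, so assume that it is. Every risky path then has latency at least $1$ in slot $1$. User $1$ pays at least $1$ unless he takes path $0$, so assume that he does. No report is made in slot $1$, and the risky latencies are multiplied by $a(\eps)=1$. In slot $2$ every path therefore has latency at least $1$. Hence
\[
C_0^{\SID}\ge\lambda^3\rho^2 .
\]
This argument also shows that $C_0^*>0$, since a policy that sends user $0$ to path $0$ makes him pay $\eps$.

\subsection{Cost under the Social Optimum}
Send users to path $0$ in even slots and to path $1$ in odd slots. For even $t$,
\[
L_0(t+2)\le\eps\big(\eps L_0(t)+1\big).
\]
For odd $t$, \eqref{eq:post} gives $x_1'(t)\le2\eps$. Path $1$ is unused in slot $t+1$, so $x_1'(t+1)\le2\eps^2$. Hence
\[
L_1(t+2)\le2\eps\big(2L_1(t)+1\big).
\]
Since $\eps\le1/8$, both recursions preserve the upper bound $4\eps$, which holds for $L_0(0)=\eps$ and $L_1(1)=0$. Every user thus pays at most $4\eps$, and $C_0^*\le4\eps\lambda/(1-\rho)$. Dividing the two estimates proves the theorem.\hfill$\blacksquare$

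\smallskip
\emph{Remark.} For chains with memory, \eqref{eq:Li} need not be the exact conditional mean of the physical latency. The counterexample does not rely on this. With exact means the three-user argument is unchanged. Under the alternating policy, a unit added to path $1$ in an odd slot $u$ has mean $\eps^{t-1}\alpha_H^{t-1-u}=\eps^u$ in any odd slot $t>u$. These means sum to less than $4\eps$.

\section{Proof of Proposition~\ref{prop:det}}\label{app:det}
Let $0<\eps\le1/2$. Take $q_{LH}=q_{HH}=x_i(0)=0$, $\alpha_H=1$ and $\alpha_L=\eps^2$, so that every risky coefficient is $\beta=\eps^2$. Set
\[
\Delta=\eps\beta^{1-N},\quad L_0(0)=1+\eps,\quad L_k(0)=\beta^{1-k}\ \ (k\ge1),
\]
and choose $\alpha\in(\beta,1)$ with $\alpha^N(1+\eps)>1$.

\subsection{Cost under SID}
Let $t<N$, and suppose that users $0,\dots,t-1$ took paths $1,\dots,t$ in this order. In slot $t$, path $t+1$ has latency $1<L_0(t)$. Each path $k>t+1$ has latency at least $1/\beta\ge1/\eps$. Each path $k$ with $1\le k\le t$ has latency at least $\beta^{t-k}\Delta\ge\beta^{N-2}\Delta=1/\eps$. By (P), user $t$ either takes path $t+1$ and pays $1$, or pays at least $1/\eps$. Therefore
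\[
C_0^{\SID}\ge\min\big\{1+\rho+\dots+\rho^{N-1},\ \rho^{N-1}/\eps\big\}.
\]

\subsection{Cost under the Social Optimum}
Send user $0$ to path $0$, and send users $1,2,\dots$ cyclically to paths $1,\dots,N$. User $t\ge1$ takes a path $k\le t$ and pays at most
\[
\beta^{1-k+t}+\Delta\sum_{m\ge1}\beta^{mN-1}
\le\beta+\frac{\eps}{1-\beta^N}\le2\eps .
\]
Thus $C_0^*\le1+2\eps/(1-\rho)$. Let $\eps\to0$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:swap}}\label{app:swap}
Let $V(\bL)$ be the optimal cost $C_c^*$ from initial latencies $\bL$. Regard a policy as a rule that selects paths from the history of arrivals, choices and reports. By \eqref{eq:L0} and \eqref{eq:iid}, the cost of a fixed rule is affine and nondecreasing in $\bL$. The infimum $V$ of these costs is therefore concave and nondecreasing.

\subsection{The Exchange}
Policy A sends user $0$ to path $0$ and then routes optimally, at cost $Q_0(\bL)$. Let $\tau\in\{1,2,\dots,\infty\}$ be the first slot in which A uses path $i$. For finite $\tau$, fix a number
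\[
w=w(\tau)\in[\beta^\tau,\alpha^\tau].
\]
Policy B sends user $0$ to path $i$ and copies A in the slots $0<t<\tau$. It sends user $\tau$ to path $0$ with probability $w$ and to path $i$ otherwise. From then on it routes optimally.

Run both policies with the same arrivals and, before slot $\tau$, the same reports on paths other than $i$. Give them the same factor $\xi$ at their first use of path $i$, which is slot $0$ for B and slot $\tau$ for A. The choices of A through slot $\tau$ are independent of $\xi$, and B can compute them from its own observations. So both runs have the correct law, and B is a valid policy whose cost is at least $Q_i(\bL)$.

\subsection{Slots after $\tau$}
Condition on A's run through a finite slot $\tau$, including $\xi$. In slot $\tau$, path $i$ has latency $\beta^\tau L_i$ under A and $\beta^{\tau-1}(\xi L_i+\Delta)$ under B, with $0^0=1$. In slot $\tau+1$, its latency is $\beta^\tau\xi L_i+\Delta$ under A and has conditional mean
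\[
\beta^\tau(\xi L_i+\Delta)+(1-w)\Delta
\]
under B. The difference, B minus A, is $(\beta^\tau-w)\Delta\le0$. On path $0$ the corresponding difference is $(w-\alpha^\tau)\Delta\le0$, and on all other paths it is zero. Jensen's inequality and monotonicity give, under this conditioning,
\[
\E V\big(\bL^{B}(\tau+1)\big)\le V\big(\E\bL^{B}(\tau+1)\big)\le V\big(\bL^{A}(\tau+1)\big).
\]
So B pays no more than A after slot $\tau$ in expectation.

\subsection{Slots up to $\tau$}
In slot $0$ the cost difference is $L_i-L_0$. A user $t$ with $0<t<\tau$ pays the same under both policies unless he takes path $0$. In that case he pays $\alpha^{t-1}\Delta$ less under B. If $\tau$ is finite, his load also adds $w\alpha^{\tau-t-1}\Delta$ to B's expected cost in slot $\tau$. The saving covers this addition, because it comes earlier and $w\le\alpha^\tau\le\alpha^{t-1}$. We may thus omit both terms.

After averaging over $\xi$, the rest of the difference in slot $\tau$ is
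\[
w\alpha^\tau L_0+(1-w)\big(\beta^\tau L_i+\beta^{\tau-1}\Delta\big)-\beta^\tau L_i .
\]
In the total discounted difference, $L_0$ has coefficient $-1+\E[\rho^\tau w\alpha^\tau]\le0$, where terms with $\tau=\infty$ count as zero. Replacing $L_0$ by $L_i\le L_0$ therefore gives
\begin{multline}\label{eq:key}
Q_i(\bL)-Q_0(\bL)\\
\le\E\Big[\rho^\tau\Big(w(\alpha^\tau-\beta^\tau)L_i+(1-w)\beta^{\tau-1}\Delta\Big)\Big].
\end{multline}
Also $\E\rho^\tau\le\delta$, since $\tau$ is no earlier than the next arrival.

\subsection{Choice of $w$}
For \eqref{eq:quarter}, take $w=\beta^\tau$ in \eqref{eq:key} and use $w(1-w)\le1/4$.

For \eqref{eq:half}, let $w$ be the point of $[\beta^\tau,\alpha^\tau]$ nearest to $1/2$. Either $w\le1/2$ or $\beta^\tau>1/2$, so $w(\alpha^\tau-\beta^\tau)\le1/2$. It remains to check that $(1-w)\beta^{\tau-1}\Delta\le c/2$. This is clear if $c\ge2\Delta$ or $w\ge1/2$. Otherwise $w=\alpha^\tau$, $\alpha\ge1/2$ and $c\ge\Delta$, and then
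\[
(1-w)\beta^{\tau-1}\le\frac{(1-w)w}{\alpha}\le\frac12 .
\]
This proves the lemma.\hfill$\blacksquare$

\section{Proofs of Theorem~\ref{thm:true} and Corollary~\ref{cor:add}}\label{app:true}
Let SID choose path $j$ at latencies $\bL$. By Definition~\ref{def:sid}, either $j$ is optimal, or else $\beta<\alpha$, path $0$ is optimal and $L_j\le L_0$. Using \eqref{eq:half} in the second case, we always have
\[
\min_k Q_k(\bL)\ge Q_j(\bL)-\tfrac\delta2(L_j+c).
\]
Let $K_t$ be the cost paid in slot $t$ under SID, with $K_t=0$ if nobody arrives. Substituting the last inequality into Bellman's equation for $V$ gives, along the SID trajectory,
\[
\E V(\bL(t))\ge\big(1-\tfrac\delta2\big)\E K_t+\rho\,\E V(\bL(t+1)).
\]
The value $V(\bL(0))$ is finite, because always using path $0$ has finite cost. Iterating from $t=0$ and using $V\ge0$ yields $C_c^*\ge(1-\delta/2)\,C_c^{\SID}$, which is Theorem~\ref{thm:true}.

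With $c=4\Delta$ and \eqref{eq:quarter} in place of \eqref{eq:half}, the same argument and \eqref{eq:shift} give
\[
C_0^*+4\Delta U\ge\big(1-\tfrac\delta4\big)\big(C_0^{\SID}+4\Delta U\big).
\]
Rearranging proves Corollary~\ref{cor:add}.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\subsection{Memoryless Paths}
For small $\eps>0$, take $q_{LH}=q_{HH}=x_1(0)=0$, $\alpha_L=0$, $\alpha_H=1$, $\alpha=1-\eps^2$ and $\bL(0)=(1+\eps,1)$. Then $L_1(t)=\mathbf 1\{\pi(t-1)=1\}$ for $t\ge1$. Always using path $1$ costs
\[
M=\lambda+\frac{\lambda^2\rho}{1-\rho}+cU=U(1-\rho+\lambda\rho+c).
\]
Fix $T$. For small $\eps$ and all $t\le T$ we have $L_0(t)\ge\alpha^t(1+\eps)>1\ge L_1(t)$. By (P), SID uses only path $1$ through slot $T$. Hence $\liminf_{\eps\to0}C_c^{\SID}\ge M$.

Sending user $0$ to path $0$ and all other users to path $1$ costs $M+\lambda\eps-\lambda^2\rho$. Since $\lambda^2\rho/M=\eta$, part (a) follows.

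\subsection{Paths with Memory}
Let $0<\eps\le1/24$. Take $\alpha_L=1/2$, $\alpha_H=\eps^{-3}$, $q_{LH}=0$, $q_{HH}=\eps^2$, $x_1(0)=1$ and $\bL(0)=(\eps,0)$. Then $\beta=1/2<\alpha$. Under every policy, \eqref{eq:x} and \eqref{eq:post} give $x_1'(1)\ge\eps^2/2$, and $x_1'(t)\le4\eps^4$ for $t\ge2$. The factor $a(x_1'(t))$ is thus at least $1/(2\eps)$ in slot $1$ and lies in $[1/2,2/3]$ afterwards.

If user $0$ takes path $0$ and all others take path $1$, then $L_1(1)=0$, $L_1(2)=1$ and $L_1(t)\le3$ for all $t$. So $C_c^*\le(3+c)/(1-\rho)$.

Under SID, user $0$ takes path $1$ by (P). Then $L_1(t)\ge2^{1-t}/\eps$ for $t\ge2$. Fix $T$. In every realization, either the discounted cost is at least $\rho^T2^{1-T}/\eps$, or users $2,\dots,T$ all take path $0$. Letting $\eps\to0$ and then $T\to\infty$ gives
\[
\liminf_{\eps\to0}C_c^{\SID}\ge\sum_{2\le u<t}\rho^t\alpha^{t-u-1}
=\frac{\rho^3}{(1-\rho)(1-\rho\alpha)} .
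\]
With $\alpha=\rho$, part (b) follows.\hfill$\blacksquare$

\end{document}
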